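\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cross}{\mathsf{cross}}
\newcommand{\sZ}{\tilde Z}
\newcommand{\Explore}{\textsc{Explore}}

\title{Settling the $k$-Out Conjecture by\\Conditioning on a Supersample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let every vertex of a simple $n$-vertex graph pick $k$ random incident edges. Holm, King, Thorup, Zamir, and Zwick (FOCS 2019) showed that, if $k\ge c\log n$, then in expectation only $O(n/k)$ edges of the graph join different components of the picked subgraph. They conjectured that this persists for smaller $k$, possibly down to $k=2$. We prove it for every $k\ge2$. As $k$ grows, our bound is $(1+o(1))\,n/k$, which is within a factor $e$ of optimal.

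The proof resembles the supersample method that Steinke and Zakynthinou introduced to study generalization. We condition on the random data and let independent selectors decide which parts of it are used. Passing through many nested bottlenecks reveals many selectors, so each vertex is charged for only a constant number of bottlenecks.
\end{abstract}

\tableofcontents

\section{Introduction}

How many random edges must each vertex contribute before the sample determines almost all of the connectivity of a graph? A sample can easily miss a small cut, so we cannot expect it to have the right components. We can ask that few edges be left between its components. A spanning forest of the whole graph can then be assembled from the sample and those few edges.

This is a question about generalization. The components of the sample form a hypothesis that fits every sampled edge, and we wish to count its errors on the edges that were not sampled. In this paper we show that two edges per vertex leave only $O(n)$ errors.

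\subsection{Background: Sampling for Connectivity}

All graphs are finite, undirected, and simple. The sampling lemma of Karger, Klein, and Tarjan \cite{KKT95} implies that keeping each edge with probability $p$ leaves at most $n/p$ edges between components, in expectation. On a dense graph the sample has order $pn^2$ edges. Thus, for a sample of size $O(n)$, the lemma gives nothing. A natural remedy is to give every vertex the same budget.

\begin{definition}[$k$-out sampling]\label{def:kout}
In a \emph{random $k$-out subgraph} of $G$, each vertex $x$ independently picks a uniformly random set of $\min\{k,d(x)\}$ incident edges, where $d(x)$ is its degree. An edge is kept if either endpoint picks it. An edge of $G$ is \emph{crossing} if its endpoints lie in different components of this subgraph. We write $\cross_k(G)$ for the expected number of crossing edges.
\end{definition}

Holm, King, Thorup, Zamir, and Zwick \cite{HKTZZ19} proved that $\cross_k(G)=O(n/k)$ for every $n$-vertex graph, provided that $k\ge c\log n$ for a large constant $c$. They applied this to communication protocols and parallel algorithms for spanning forests. They also conjectured that the logarithm is unnecessary. We state the strongest version that they suggest.

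\begin{conjecture}[\cite{HKTZZ19}]\label{conj}
For every $k\ge2$ and every $n$-vertex graph $G$, we have $\cross_k(G)=O(n/k)$.
\end{conjecture}

The case $k=1$ must be excluded, since a $1$-out subgraph of the complete graph has two components of linear size with constant probability. Constant $k$ is the regime in which the sample has linear size. It is also the regime used by practical connectivity algorithms \cite{DHS20}.

\subsubsection{Supersamples and Selectors}

Steinke and Zakynthinou \cite{SZ20} analyze a learning algorithm by drawing a \emph{supersample} $\sZ$, which is a table with two data points in each row. Independent \emph{selectors} $S$ choose one point per row for the algorithm, and the other points are ghosts. The conditional mutual information (CMI) of the algorithm is the information that its output carries about $S$, given $\sZ$.

Their analysis of threshold functions \cite[\S4.4]{SZ20} has a parallel in our argument. Thresholds form a chain of nested sets, and counting the possible outputs gives a logarithmic bound on the CMI. However, once $\sZ$ is fixed, the output lies $i$ steps along the chain only if $i$ specific selectors take specific values. Its position therefore has a geometric tail, and the CMI is a constant however long the chain is. We meet the same situation with nested cuts in place of nested thresholds.

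\subsection{Our Contributions: The Conjecture Holds for All $k\ge2$}

\begin{theorem}\label{thm:main}
For every $n$-vertex graph $G$, we have $\cross_2(G)\le451\,n$. Furthermore, for all integers $2\le j<k$,
\[
\cross_k(G)\le\frac{j+1}{j-1}\cdot\frac{n}{k-j}.
\]
\end{theorem}

Taking $j=2$ gives $\cross_k(G)\le 3n/(k-2)\le 9n/k$ for $k\ge3$, so Conjecture \ref{conj} is true. Taking $j=\lceil\sqrt k\,\rceil$ gives $(1+O(k^{-1/2}))\,n/k$. The leading constant cannot be reduced below $1/e$; see Section \ref{sec:ext}.

To describe the proof, direct each picked edge away from the vertex that picked it. The \emph{basin} $B$ of a vertex $v$ is the set of vertices with a directed path to $v$. We show that the expected number of edges leaving $B$ is $O(1/k)$ times the expected size of $B$. Removing basins one after another then gives the theorem.

\subsubsection{Three or More Picks}

Call a vertex $u$ a \emph{bottleneck} if exactly one of its picks leads to $v$ without returning to $u$. We express the expected boundary of $B$ as a sum over bottlenecks, and we charge each term to the vertices behind that bottleneck. The difficulty is that one vertex can lie behind a long chain of bottlenecks.

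We therefore treat the $k$ picks of each vertex as a row of a supersample and select $j$ of them at random. A bottleneck may only charge those vertices that reach it along selected picks. Before we condition on the supersample, the selected picks form a $j$-out sample, and this guarantees enough vertices to charge (Section \ref{sec:large}). After we condition, every bottleneck that a vertex passes forces one selector, so the number of charges it receives has a geometric tail (Section \ref{sec:three}).

\subsubsection{Two Picks}

When $k=2$ there is no pick to spare. In this case we condition on the randomness that determines the basin, and the selectors turn random \emph{vertices} into ghosts. We explore the basin while holding back part of the influence of each ghost. Everything that depends on a ghost is then still unexplored when we return to it, so it can be charged without conflict (Section \ref{sec:two}).

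\subsection{Related Work, Limitations, \& Further Work}

\paragraph{Random $k$-Out Subgraphs}
The closest work is \cite{HKTZZ19}. To our knowledge, its range $k\ge c\log n$ had not been extended to constant $k$ for general graphs. Fenner and Frieze \cite{FF82} determined the connectivity of $k$-out subgraphs of the complete graph, and Frieze and Johansson \cite{FJ17} studied host graphs of large minimum degree. Ghaffari, Nowicki, and Thorup \cite{GNT20} showed that a $2$-out subgraph has $O(n/\delta)$ components with high probability, where $\delta$ is the minimum degree. Conjecture \ref{conj} differs from these statements in that it allows degrees of all magnitudes at once.

\paragraph{Related and Borrowed Ideas}
The use of a supersample with independent selectors, and the geometric tail along a chain, have counterparts in \cite{SZ20}. We use the tail bound itself, for each fixed supersample. We do not pass through the averaged CMI generalization inequalities. Supersamples with more than two points per sample point were considered by Haghifam et al.\ \cite{HNKRD20}. Lemma \ref{lem:equiv} is an instance of the equivalence between cascade and threshold models due to Kempe, Kleinberg, and Tardos \cite{KKT03}, and we include its short proof. The only nontrivial result that our proofs import is Harris's inequality \cite{Harris60}.

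\paragraph{Limitations}
Like the conjecture, our bounds concern expectations, and we have not studied the tail of the number of crossing edges. We have made no attempt to optimize the constant $451$. The best asymptotic constant lies between $1/e$ and $1$, and we do not know its value.

\section{Preliminaries}\label{sec:prelim}

Let $G=(V,E)$, and write $N(x)$ for the set of neighbors of $x$. Isolated vertices play no role, so we assume there are none. For $A\subseteq V$, let $\partial A$ be the number of edges of $G$ between $A$ and $V\setminus A$.

\subsection{Picks and Basins}

We sample with replacement. Each vertex $x$ has a \emph{row} $\sZ_x$ of $k$ independent uniform elements of $N(x)$, called its \emph{picks}, and the rows are independent. We regard each pick as an arc from $x$, with parallel arcs kept distinct. We call this the \emph{$k$-pick model}. Enlarging the set of distinct picks of $x$ uniformly at random to size $\min\{k,d(x)\}$ produces the model of Definition \ref{def:kout} and creates no crossing edges. So it suffices to prove Theorem \ref{thm:main} in the $k$-pick model.

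\begin{definition}[Basin]
Fix a root $v$. The \emph{basin} $B$ is the set of vertices that have a directed path to $v$, including $v$ itself. For $u\ne v$, let $B_u$ be the set of vertices that have a directed path to $v$ avoiding $u$. (Thus $v\in B_u$ and $u\notin B_u$.) Define
\[
m_u=|N(u)\setminus B_u|\qquad\text{and}\qquad Y_u=m_u/d(u).
\]
\end{definition}

\begin{lemma}[Markov Property]\label{lem:markov}
Let $A\subseteq V$ and $U=V\setminus A$. Assume that the events conditioned on below have positive probability.
\begin{itemize}
\item[(i)] Given $B=A$, the rows of $U$ follow the $k$-pick model on $G[U]$.
\item[(ii)] Given $B_u=A$, the rows of $U$ are independent. The picks of each $x\in U\setminus\{u\}$ are independent and uniform on $N(x)\cap U$. The picks of $u$ are independent and uniform on $N(u)$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $B=A$ exactly when every vertex of $A$ reaches $v$ inside $A$ and every pick of every vertex of $U$ lies in $U$. The first condition involves only the rows of $A$. The second restricts each pick separately. This proves (i). Part (ii) is the same, except that no condition is placed on the row of $u$.
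\end{proof}

\begin{lemma}[Peeling]\label{lem:peel}
Fix $k$. Suppose that $\E[\partial B]\le\gamma\cdot\E|B|$ for every graph and every root. Then $\cross_k(G)\le\gamma n$ for every $n$-vertex graph $G$.
\end{lemma}
\begin{proof}
We use induction on $n$, in the $k$-pick model. Choose any root. The basin is connected in the sample, so it contains no crossing edge. A crossing edge inside $V\setminus B$ is also crossing for the sample formed by the rows of $V\setminus B$. By Lemma \ref{lem:markov}(i) and induction, the expected number of crossing edges is at most $\E[\partial B]+\gamma\,\E[n-|B|]\le\gamma n$.
\end{proof}

The next identity writes the boundary in terms of the event that all $k$ picks of $u$ miss $B_u$, while an additional ghost pick hits it.

\begin{lemma}\label{lem:ghost}
$\displaystyle \E[\partial B]=\sum_{u\ne v}\E\big[d(u)\,Y_u^k\,(1-Y_u)\big].$
\end{lemma}
\begin{proof}
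Count each boundary edge at its endpoint $u\notin B$. Given $B_u$, we have $u\notin B$ exactly when all picks of $u$ miss $B_u$, which has probability $Y_u^k$. In that case $B=B_u$, and $u$ has $d(u)(1-Y_u)$ neighbors in $B$.
\end{proof}

\subsection{The Tolerance Model}

We will need a second way of generating basins. Give the vertices independent \emph{tolerances} $\tau_x\in(0,1)$ with $\PP[\tau_x\le y]=y^k$. A vertex $x$ \emph{resists} a set $A$ if $|N(x)\setminus A|\ge\tau_x\,d(x)$. Start from $\{v\}$ and, in rounds, add all vertices that do not resist the current set. Let $B$ be the final set. For $u\ne v$, let $B_u$ be the final set when $u$ is never added. Define $m_u$ and $Y_u$ as before.

A vertex that resists a set also resists its subsets. Hence $B$ is the smallest set that contains $v$ and is resisted by every vertex outside it. The same holds for $B_u$, with $u$ excluded from the set and exempt from resisting. We record three consequences. First, $B_u\subseteq B$, and $B_u$ does not depend on $\tau_u$. Second, $B$ can only grow when tolerances are increased. Third,
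\begin{equation}\label{eq:uinB}
u\in B\iff\tau_u>Y_u .
\end{equation}
Indeed, if $u$ resists $B_u$, then $B=B_u$. Otherwise $u$ does not resist the larger set $B$ either.

\begin{lemma}[cf.\ \cite{KKT03}]\label{lem:equiv}
The set $B$ has the same distribution in the $k$-pick model and in the tolerance model. So does $B_u$, for each fixed $u$. In particular, Lemma \ref{lem:ghost} holds in both models.
\end{lemma}
\begin{proof}
Grow the basin in rounds in the pick model too, adding the vertices that have a pick in the current set. Let $A_t$ be the set after $t$ rounds, with $A_0=\{v\}$ and $A_{-1}=\emptyset$. Given $A_0,\dots,A_t$, all that we know about a vertex $x\notin A_t$ is that its picks avoid $A_{t-1}$ or, respectively, that it resists $A_{t-1}$. So in both models these vertices stay outside $A_{t+1}$ independently, each with probability $(|N(x)\setminus A_t|/|N(x)\setminus A_{t-1}|)^k$. The same argument applies when $u$ is never added.
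\end{proof}

The joint distributions of the sets $B_u$ differ between the two models, and we never compare them.

\begin{lemma}[\cite{Harris60}]\label{lem:harris}
If $F$ is an increasing event and $F'$ is a decreasing event of finitely many independent real random variables, then $\PP[F\cap F']\le\PP[F]\cdot\PP[F']$.
\end{lemma}

\section{Basins Are Large}\label{sec:large}

In this section we show that the basin of a vertex is, in expectation, comparable in size to its neighborhood or larger.

\begin{theorem}\label{thm:large}
For every $k\ge2$, every graph, and every root $v$, we have $\E|B|\ge\frac{k-1}{k+1}\cdot d(v)$.
\end{theorem}

The intuition is a branching process on edges. An edge from the basin to a vertex of degree $d$ captures that vertex with probability about $k/d$, and the capture exposes $d$ new edges. So the number of live edges is multiplied by $k$ in each generation. The process can only stop by running into vertices that it has already captured. In a simple graph, that requires many such vertices.

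We make this precise with a depth-first search in the tolerance model. The search includes selectors. They are not needed for Theorem \ref{thm:large}, and the reader may set $p=0$ until Section \ref{sec:two}.

\subsection{Exploration with Ghost Vertices}

Fix $p\in[0,1)$ such that $g:=k(1-p)>1$. Each vertex $x\ne v$ has a selector that makes it a \emph{ghost} with probability $p$ and \emph{real} otherwise. The selectors are independent of each other and of the tolerances. The root is real.

Initially only $v$ is \emph{discovered}. Each undiscovered vertex $x$ has two counters, initially $r(x)=d(x)$ and $q(x)=0$, and a \emph{level}
\[
\rho(x)=\begin{cases}r(x)&\text{if }q(x)=0,\\[2pt]
(r(x)+1)\Big(1+\dfrac{q(x)-1}{d(x)}\Big)&\text{if }q(x)\ge1.\end{cases}
\]
The search is built from three operations.
\begin{itemize}
\item To \emph{check} $x$, test whether $\rho(x)<\tau_x d(x)$. If so, declare $x$ discovered, reveal its selector, and immediately call $\Explore(x)$.
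\item $\Explore(a)$ goes through the neighbors $x$ of $a$ in a fixed order. If $x$ is undiscovered when its turn comes, then $a$ \emph{visits} $x$: we decrease $r(x)$ by one, we increase $q(x)$ by one if $a$ is a ghost, and we check $x$.
\item To \emph{release} a discovered ghost $u$, go through its neighbors $x$ in a fixed order. If $x$ is undiscovered when its turn comes, then $u$ \emph{revisits} $x$: we decrease $q(x)$ by one and check $x$.
\end{itemize}
We first run $\Explore(v)$ to completion. Then, as long as some discovered ghost has not been released, we choose one by a fixed rule and run its release to completion.

For undiscovered $x$, the counter $r(x)$ is the number of neighbors that have not visited $x$. The counter $q(x)$ is the number of ghosts that have visited $x$ but not revisited it. In particular, both are nonnegative and $r(x)+q(x)\le d(x)$. By the \emph{history} we mean the outcomes of all checks so far together with the selectors revealed so far.

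\begin{lemma}[One Step]\label{lem:step}
Levels never increase, and $\rho(x)\ge r(x)+\ind[q(x)\ge1]$. Moreover, let $\pi$ be the probability, given the history, that the next step discovers $x$.
\begin{itemize}
\item[(i)] If the step is a visit by a real vertex that leaves $r(x)=r'$, then $\pi\cdot(r'+k+1)\ge k$.
\item[(ii)] If the step is a revisit, then $\pi\cdot(r(x)+1)\ge\tau_x/4$.
\end{itemize}
\end{lemma}
\begin{proof}
The lower bound on $\rho$ is immediate. Let $r,q,\rho$ be the values before a step, let $\rho'$ be the level after it, and let $d=d(x)$. If $q\ge1$, put $\lambda=1+(q-1)/d\in[1,2]$.

A visit by a real vertex has $\rho'/\rho=(r-1)/r$ if $q=0$, and $\rho'/\rho=r/(r+1)$ if $q\ge1$. A visit by a ghost has $\rho'=\rho$ if $q=0$, and $\rho-\rho'=\lambda-r/d\ge0$ if $q\ge1$. A revisit has $\rho-\rho'=1\ge(r+1)/d$ if $q=1$, and $\rho-\rho'=(r+1)/d$ if $q\ge2$. So levels never increase.

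It follows that all the history says about the tolerance of an undiscovered vertex $x$ is that $\tau_x\le\rho/d$. Hence $\pi=1-(\rho'/\rho)^k$. In case (i),
\[
\pi\ge1-(1+1/r)^{-k}\ge1-\frac1{1+k/r}=\frac{k}{r'+k+1}.
\]
In case (ii), $\pi\ge(\rho-\rho')/\rho\ge1/(\lambda d)$. Therefore $\pi\cdot(r+1)\ge\rho/(\lambda^2d)\ge\tau_x/4$.
\end{proof}

\begin{lemma}[What Is Discovered]\label{lem:contain}
At the end of the search, the set of discovered vertices is $B$. If $u$ is a ghost, then no vertex outside $B_u\cup\{u\}$ is discovered before the release of $u$ begins.
\end{lemma}
\begin{proof}
Suppose that all vertices discovered so far lie in $B$, and that $x\notin B$ is checked. Then $\rho(x)\ge r(x)\ge|N(x)\setminus B|\ge\tau_xd(x)$, so $x$ is not discovered. Thus only vertices of $B$ are discovered. At the end, each undiscovered $x$ has $q(x)=0$, so its level is its number of undiscovered neighbors. Hence $x$ resists the discovered set. By the minimality of $B$, the two sets are equal.

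Now suppose that the release of $u$ has not begun, that all vertices discovered so far lie in $B_u\cup\{u\}$, and that $x\notin B_u\cup\{u\}$ is checked. The only vertex of $N(x)\setminus B_u$ that can have visited $x$ is $u$. If it has done so, then $q(x)\ge1$. In either case,
\[
\rho(x)\ge r(x)+\ind[q(x)\ge1]\ge|N(x)\setminus B_u|\ge\tau_xd(x),
\]
so $x$ is not discovered.
\end{proof}

\subsection{Accounting for the Branching}

Call a vertex a \emph{seed} if it is the root or is discovered by a revisit. Every other vertex of $B$ is discovered by a visit, and we call the visitor its parent. This makes $B$ a forest whose roots are the seeds. Let $h(x)$ be the depth of $x$ in this forest. Let $r_x$ be the value of $r(x)$ when $x$ is discovered, with $r_v=d(v)$.

\begin{lemma}\label{lem:account}
For $h\ge1$, let $\phi(h)=\sum_{i=0}^{h-2}g^{-i}+(h+k)g^{-h}$. Then
\[
\E\Big[\sum_{\text{real seeds }x}r_x\Big]\le\E\Big[\sum_{w\in B:\,h(w)\ge1}\phi(h(w))\Big].
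\]
\end{lemma}
\begin{proof}
All sums range over vertices of $B$. Let $\omega(x)=g^{-h(x)}\cdot\ind[x\text{ is real}]$, and let $t(x)$ be the number of visits made by $x$.

Consider a visit from a real vertex $a$ to $x$. If it discovers $x$, then $x$ is real with probability $1-p$, independently of the history. By Lemma \ref{lem:step}(i), the conditional expectation of $\ind[\text{this visit discovers }x]\cdot\omega(x)(r_x+k+1)$ is at least $k(1-p)\,g^{-h(a)-1}=\omega(a)$. The search has a bounded number of steps, and summing over them gives
\begin{equation}\label{eq:growth}
\E\sum_a\omega(a)\,t(a)\le\E\sum_{x:\,h(x)\ge1}\omega(x)(r_x+k+1).
\end{equation}

Next consider the $r_x$ neighbors that have not visited $x$ at the moment when $x$ is discovered. If such a neighbor is already discovered, then its call to $\Explore$ is still in progress. It is therefore an ancestor of $x$ other than the parent, and there are $\max\{h(x)-1,0\}$ of those. If such a neighbor is undiscovered, then either $x$ later visits it, or it is discovered during $\Explore(x)$ before its turn. In the latter case it is a descendant at least two levels below $x$. Let $\beta(x)$ be the number of descendants at least two levels below $x$. Since $G$ is simple,
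\[
r_x\le t(x)+\beta(x)+\max\{h(x)-1,0\}.
\]
Multiply by $\omega(x)$, sum over $x$, take expectations, and apply \eqref{eq:growth}. The terms $\omega(x)r_x$ with $h(x)\ge1$ cancel, leaving
\[
\E\sum_{\text{real seeds }x}r_x\le\E\sum_xg^{-h(x)}\beta(x)+\E\sum_{x:\,h(x)\ge1}g^{-h(x)}(h(x)+k).
\]
Finally, $\sum_xg^{-h(x)}\beta(x)=\sum_w\sum_{i=0}^{h(w)-2}g^{-i}$, because $w$ has one ancestor at each smaller depth.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:large}]
By Lemma \ref{lem:equiv} we may use the tolerance model. Take $p=0$, so that $g=k$ and $v$ is the only seed. For $h\ge1$,
\[
\phi(h)=\sum_{i=0}^{h-1}k^{-i}+hk^{-h}\le\frac k{k-1}+\frac1k\le\frac{k+1}{k-1}.
\]
Lemma \ref{lem:account} gives $d(v)\le\frac{k+1}{k-1}\,\E|B|$.
\end{proof}

\section{Three or More Picks}\label{sec:three}

In this section we work in the pick model. The following result, combined with Lemma \ref{lem:peel}, proves the second part of Theorem \ref{thm:main}.

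\begin{theorem}\label{thm:three}
For all integers $2\le j<k$, every graph, and every root,
\[
\E[\partial B]\le\frac{j+1}{j-1}\cdot\frac{\E|B|}{k-j}.
\]
\end{theorem}

We treat the table of picks $\sZ$ as a supersample. Let the selectors $S_x$, for $x\in V$, be uniformly random $j$-element subsets of $\{1,\dots,k\}$, independent of each other and of $\sZ$. The picks of $x$ indexed by $S_x$ are \emph{selected}.

\begin{definition}[Bottlenecks and Charges]
A vertex $u\ne v$ is a \emph{bottleneck} if exactly one of its $k$ picks lies in $B_u$. That pick is its \emph{exit}. For any $u\neq v$, let $D_u$ be the set of vertices outside $B_u$ that reach $u$ along selected picks, including $u$ itself. The \emph{charge} of a vertex $w$ is
\[
J_w=|\{u: u\text{ is a bottleneck and }w\in D_u\}|.
\]
\end{definition}

Note that the bottlenecks and their exits depend on $\sZ$ alone. We estimate the total charge in two ways. The lower bound averages over the supersample, and the upper bound conditions on it.

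\begin{lemma}\label{lem:lower}
$\displaystyle\sum_w\E[J_w]\ge\frac{j-1}{j+1}\cdot k\cdot\E[\partial B]$.
\end{lemma}
\begin{proof}
Fix $u\ne v$, condition on $B_u$, and let $U=V\setminus B_u$. By Lemma \ref{lem:markov}(ii), $u$ is a bottleneck with probability $kY_u^{k-1}(1-Y_u)$. Independently of the row of $u$, the selected picks of $U\setminus\{u\}$ are distributed as in the $j$-pick model on $G[U]$. The set $D_u$ is the basin of $u$ in that model, and $u$ has degree $m_u=d(u)Y_u$ in $G[U]$. Theorem \ref{thm:large}, with $j$ in place of $k$, gives
\[
\E\big[\ind[u\text{ is a bottleneck}]\cdot|D_u|\ \big|\ B_u\big]\ge kY_u^{k-1}(1-Y_u)\cdot\frac{j-1}{j+1}\,d(u)Y_u .
\]
(If $m_u=0$, this is trivial.) Take expectations, sum over $u$, and apply Lemma \ref{lem:ghost}.
\end{proof}

\begin{lemma}[Geometric Tail]\label{lem:tail}
Fix any value of $\sZ$. If $w\notin B$, then $J_w=0$. If $w\in B$, then $\PP_S[J_w\ge i]\le(j/k)^{i-1}$ for all $i\ge1$.
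\end{lemma}
\begin{proof}
Every bottleneck lies in $B$, and hence so does every vertex that reaches one. This proves the first claim.

Let $w\in B$ and fix a simple directed path $P$ from $w$ to $v$. A bottleneck $u$ can charge $w$ only if $w\notin B_u$, that is, only if every path from $w$ to $v$ contains $u$. Let $u_1,\dots,u_\ell$ be the bottlenecks with this property, in their order along $P$. Every simple path from $w$ to $v$ uses the exit of each $u_a$, because the vertex that follows $u_a$ on such a path lies in $B_{u_a}$. Consequently every walk from $w$ to $v$ uses all of these exits.

Consider a path from $w$ to $u_b$, and extend it to $v$ along $P$. The extension does not meet $u_1,\dots,u_{b-1}$. So the path itself uses the exits of $u_1,\dots,u_{b-1}$.

If $J_w\ge i$, then $w\in D_{u_b}$ for some $b\ge i$. Thus the exits of $u_1,\dots,u_{i-1}$ are all selected. They lie in different rows, so this has probability $(j/k)^{i-1}$.
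\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:three}]
By Lemma \ref{lem:tail}, $\sum_w\E[J_w\mid\sZ]\le|B|\cdot k/(k-j)$. Take expectations and compare with Lemma \ref{lem:lower}.
\end{proof}

Lemma \ref{lem:tail} is the counterpart of the constant CMI bound for thresholds in \cite{SZ20}. A positive integer random variable with mean $\mu$ has entropy at most $\log(e\mu)$. So the lemma gives $I(J_w;S\mid\sZ)\le\log(ek/(k-j))$, whereas counting the possible values gives only the logarithm of the length of the chain.

\section{Two Picks}\label{sec:two}

Throughout this section $k=2$, and we work in the tolerance model. The following result, combined with Lemmas \ref{lem:peel} and \ref{lem:equiv}, completes the proof of Theorem \ref{thm:main}.

\begin{theorem}\label{thm:two}
For $k=2$, every graph, and every root, we have $\E[\partial B]\le451\cdot\E|B|$.
\end{theorem}

The proof passes through the quantity
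\[
T=\sum_{u\in B\setminus\{v\}}\ \sum_{x\in N(u)\setminus B_u}\tau_x .
\]
It counts the pairs of neighbors $(u,x)$ such that $u$ is in the basin and $x$ cannot join without $u$, weighting each pair by the tolerance of $x$. We first bound $T$ using the selectors, and then bound the boundary by $T$.

\subsection{Charging to the Ghosts}

\begin{lemma}\label{lem:T}
$\E[T]\le111\cdot\E|B|$.
\end{lemma}
\begin{proof}
Run the search of Section \ref{sec:large} with $p=1/4$, so that $g=3/2$. Let $T'$ be the part of the sum $T$ in which $u$ is a ghost. The terms of $T$ are determined by the tolerances, and the selectors are independent of the tolerances. Hence
\begin{equation}\label{eq:select}
\E[T'\mid\tau]=T/4 .
\end{equation}

Consider a pair $(u,x)$ that appears in $T'$. By Lemma \ref{lem:contain}, $u$ is eventually released, and $x$ is undiscovered when this release begins. So either $u$ revisits $x$, or $x$ is discovered during the release of $u$ before its turn. The second alternative occurs at most once for each $x\in B$, and never for $x\notin B$. Therefore
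\begin{equation}\label{eq:split}
T'\le|B|+\sum_{\text{revisits }(u,x)}\tau_x .
\end{equation}

The vertices discovered by revisits are exactly the seeds other than $v$. Summing Lemma \ref{lem:step}(ii) over the steps of the search gives
\begin{equation}\label{eq:seeds}
\E\sum_{\text{revisits }(u,x)}\tau_x\le4\cdot\E\sum_{\text{seeds }x\ne v}(r_x+1).
\end{equation}
The selector of such a seed is revealed after $r_x$ is determined, and it makes the seed real with probability $3/4$. Also $\phi(h)\le3+(h+2)(2/3)^h\le5$ for all $h\ge1$. Let $N_0$ be the number of seeds. Lemma \ref{lem:account} gives
\[
\E\sum_{\text{seeds }x\ne v}(r_x+1)\le\frac43\cdot5\cdot\E\big[|B|-N_0\big]+\E[N_0]\le\frac{20}3\,\E|B|.
\]
Combining this with \eqref{eq:select}, \eqref{eq:split}, and \eqref{eq:seeds}, we obtain $\E[T]\le4\,(1+80/3)\,\E|B|\le111\,\E|B|$.
\end{proof}

\subsection{Small Tolerances Are Rare}

It remains to show that the weights $\tau_x$ do not make $T$ too small. About a fraction $y^2$ of the neighbors of a vertex have tolerance below $y$. So a set containing a fraction $y$ of the neighbors should have average tolerance at least of order $y$, however that set is chosen.

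\begin{lemma}\label{lem:sort}
For every $u\ne v$,
\[
\E\Big[\ind[u\in B]\cdot\frac{m_u^2}{d(u)}\Big]\le4\cdot\E\Big[\ind[u\in B]\sum_{x\in N(u)\setminus B_u}\tau_x\Big]+7\cdot\PP[u\in B].
\]
\end{lemma}
\begin{proof}
Let $d=d(u)$. Let $F'$ be the event that, for some $i\in\{1,\dots,d\}$, at least $i$ neighbors of $u$ have tolerance below $i/(2d)$. Using $\binom di\le(ed/i)^i$ and $(i/d)^i\le i/d$,
\[
\PP[F']\le\sum_{i=1}^d\binom di\Big(\frac i{2d}\Big)^{2i}\le\sum_{i=1}^d\Big(\frac{e\,i}{4d}\Big)^i\le\frac1d\sum_{i\ge1}i\Big(\frac e4\Big)^i\le\frac7d .
\]

Outside $F'$, the $i$-th smallest tolerance in $N(u)$ is at least $i/(2d)$ for every $i$. In that case
\[
\sum_{x\in N(u)\setminus B_u}\tau_x\ge\sum_{i=1}^{m_u}\frac i{2d}\ge\frac{m_u^2}{4d}.
\]
On $F'$ we use the trivial bound $m_u^2/d\le d$. The event $u\in B$ is increasing in the tolerances and $F'$ is decreasing. So Lemma \ref{lem:harris} gives $d\cdot\PP[\{u\in B\}\cap F']\le7\cdot\PP[u\in B]$.
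\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
By \eqref{eq:uinB}, $\PP[u\in B\mid B_u]=1-Y_u^2\ge1-Y_u$. Hence
\begin{align*}
\E[\partial B]&=\sum_{u\ne v}\E\big[d(u)Y_u^2(1-Y_u)\big]\tag{Lemmas \ref{lem:ghost} and \ref{lem:equiv}}\\
&\le\sum_{u\ne v}\E\Big[\ind[u\in B]\cdot\frac{m_u^2}{d(u)}\Big]\\
&\le4\cdot\E[T]+7\cdot\E|B|\tag{Lemma \ref{lem:sort}}\\
&\le451\cdot\E|B|.\tag{Lemma \ref{lem:T}}
\end{align*}
\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{The Leading Constant}

That the order $n/k$ is optimal was observed in \cite{HKTZZ19}. We track the constant in an example of the usual kind, which consists of weakly attached cliques.

\begin{proposition}
Let $n\to\infty$ and $2\le k=o(\sqrt n)$. There are $n$-vertex graphs $G$ with $\cross_k(G)\ge(1/e-o(1))\,n/k$.
\end{proposition}
\begin{proof}
Choose an integer $\ell\to\infty$ with $k\ell=o(\sqrt n)$. Partition the vertices into one large clique of size $(1+o(1))\sqrt n$ and $(1-o(1))\,n/(k\ell)$ small cliques of size $k\ell$. Fix a vertex $z$ of the large clique, and join it to $\ell$ vertices of each small clique.

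Consider the $\ell$ edges that leave one small clique. Each has an endpoint of degree $k\ell$, which picks it with probability $1/\ell$, independently of the other such endpoints. The vertex $z$ picks one of these edges with probability at most $k\ell/d(z)=o(1)$. So all $\ell$ edges are crossing with probability $1/e-o(1)$. Summing over the small cliques gives the claim.
\end{proof}

\subsection{Counting Components by Degree}

The bound of $O(n/\delta)$ on the number of components in \cite{GNT20} weights every component by the minimum degree of the whole graph. In expectation, we can weight each component by its own \emph{maximum} degree.

\begin{corollary}
Let $\mathcal C$ be the set of components of a random $2$-out subgraph of an $n$-vertex graph. Then
\[
\E\Big[\sum_{A\in\mathcal C}\max_{x\in A}d(x)\Big]\le903\,n .
\]
\end{corollary}
\begin{proof}
Every $x\in A$ has $d(x)\le|A|+\partial A$. The sum of $|A|+\partial A$ over all components is $n$ plus twice the number of crossing edges. Now apply Theorem \ref{thm:main}.
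\end{proof}

\end{document}
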